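\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{Community Detection via Random and Adaptive Sampling:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yun and Proutiere (2014) determined how many noisy observations of node pairs are needed to recover all but a vanishing fraction of a hidden partition, both when the pairs are drawn at random and when they are chosen adaptively. We give a short, self-contained proof of their lower bounds and of the error bounds for their algorithms, with the same or better constants. The hardest ingredient is a Feige--Ofek bound on the norm of a trimmed sparse random matrix. We obtain it from a single family of Chernoff bounds, with no split into light and heavy pairs, no discrepancy property and no factorization theorem. The exponential error rate then follows from a first moment and a linear recursion, and all the lower bounds follow from exchanging two nodes. Two side conditions of the original statements turn out to be unnecessary.
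\end{abstract}

\section{Introduction}

In many networks the interactions between nodes have to be measured, and the measurements are noisy and costly. To find communities, one must then decide which pairs to look at as well as how to use the answers. \citet{yp14a}, hereafter YP, studied this problem for $n$ nodes, a fixed number of communities of linear size, and a budget of $T$ binary observations. An observation is positive with probability $p$ inside a community and $q<p$ across communities.

Their main result identifies the budgets for which the fraction of misclassified nodes can tend to $0$. Let $\kappa_-$ and $\kappa_+$ be the smaller and the larger of $KL(p,q)$ and $KL(q,p)$.\footnote{$KL(p,q)$ is the Kullback--Leibler divergence between Bernoulli laws of means $p$ and $q$. Logarithms are natural.} For random sampling the condition is
\begin{equation}\label{eq:c1}
\frac Tn\to\infty\quad\text{and}\quad \kappa_-\frac Tn\to\infty,
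\end{equation}
and for adaptive sampling it is
\begin{equation}\label{eq:c2}
\min\{p,1-q\}\frac Tn=\Omega(1)\quad\text{and}\quad \kappa_+\frac Tn\to\infty.
\end{equation}
The result consists of two lower bounds and of error bounds for two algorithms, Spectral Partition (SP) and Adaptive Spectral Partition (ASP). In this paper, we prove all these parts from elementary inequalities. Theorems~\ref{thm:random}--\ref{thm:asp} below carry the same numbers as in YP.

\medskip\noindent
{\bf Contributions.} We keep the model and the algorithms of YP, and we cover dense and sparse interactions together.

\medskip\noindent
{\it a. Fundamental limits.} We compare the true partition with the one in which two nodes are exchanged. For random sampling, the error of this test is bounded by the AM--GM inequality. For adaptive sampling, it is bounded by the chain rule for relative entropy. This replaces the variance estimates for log-likelihood ratios, the maximal inequality and the separate regimes of $(p,q)$ in the original proofs.

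\medskip\noindent
{\it b. Spectral Partition.} The main simplification is here. The analysis of SP rests on the fact that, after nodes of large degree are removed, the noise matrix has norm $O(\sqrt d)$, where $d$ is the order of the expected degree. We prove this in full in Appendix~\ref{app:norm}. The idea is to group the terms of the quadratic form by the scale of the \emph{smaller} of their two coordinates. A group does not depend on the coordinates below its scale, so the union bound runs over few vectors, and the same Chernoff bound handles every group. For the improvement step, we show that one round turns $m$ errors into at most $|B|+m/3$, where $B$ is an explicit set of atypical nodes.

\medskip\noindent
{\it c. Adaptive Spectral Partition.} Given the bound for SP, the analysis of ASP in YP is already short, and we follow it. We then deduce the sufficiency of \eqref{eq:c1} and, with a large enough constant, of \eqref{eq:c2}, including the case $p,q\to1$ that YP leave aside.

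\medskip\noindent
{\bf Related work.} We know of two routes to the $O(\sqrt d)$ bound for trimmed matrices. The first is the Kahn--Szemer\'edi method \citep{fks89} as developed by \citet{fo05}; see also \citet{lr15} and \citet{crv15}. It treats light pairs by a net argument. It treats heavy pairs by proving a discrepancy property for all pairs of node sets and then splitting a double sum over scales into several cases. YP verify the discrepancy property and refer to Feige and Ofek for the rest. From this method we borrow the rounding of test vectors, the dyadic scales, and the use of degrees for pairs with very unequal coordinates. \citet{lp26} recently reorganized the method for sparse tensors, keeping a two-part decomposition and constructing a witness set for the second part. The second route, due to \citet{llv17}, combines Grothendieck--Pietsch factorization with a recursive decomposition of the graph. It allows more general regularizations than trimming, and it is stated for independent edges, which sampling under a fixed budget does not provide.

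Our analysis of the spectral step condenses that of YP, which builds on \citet{co10}. For the improvement step, YP use a recursively defined core of good nodes, as do \citet{yp14b} and \citet{apy23}. Recursions with an additive remainder avoid the core, and they are not new: see \citet{lz16}, \citet{gz22}, and \citet{lwy26}, who also control trimmed nodes through their expected total degree. The last paper, like \citet{apy23}, imports the norm bound from \citet{llv17}.

For the lower bounds, the reduction of the global error to a local test is in the spirit of \citet{zz16}, and the chain rule argument is standard for bandits \citep{kcg16}. For independent log-likelihood ratios, our Lemma~\ref{lem:amgm} bounds the area under an ROC curve by a Kullback--Leibler divergence, as in \citet{kk16}. Exponents sharper than those of YP are known under further assumptions \citep{zz16,yp16,yp19}; we do not pursue them.

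\section{Models and Objectives}

The set $V$ of $n$ nodes is split into hidden clusters $V_1,\dots,V_K$ of sizes $\alpha_kn\ge2$, where $K\ge2$ and $0<\alpha_1\le\dots\le\alpha_K$ are fixed. Each observation concerns one of the $N=\binom n2$ pairs of nodes and returns a fresh Bernoulli variable, of mean $p$ if the nodes share a cluster and $q$ otherwise. The parameters $0\le q<p\le1$ and the budget $T$ may depend on $n$ in any way.

An algorithm $\pi$ outputs a partition into $K$ classes. Its error $\varepsilon^\pi$ is the fraction of misclassified nodes under the best matching of classes to clusters, and $\pi$ is \emph{asymptotically accurate} if $\Ex[\varepsilon^\pi]\to0$. The upper bounds hold for every partition. The lower bounds hold on average over the partitions with the given sizes, even if $\pi$ knows $p$, $q$ and the sizes. ``With high probability'' means with probability tending to $1$. Implicit constants depend only on $K$ and $\alpha_1$.

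\subsection{Sampling strategies}

{\bf Random Sampling.} Under URS-1, the $T$ pairs are independent and uniform. Under URS-2, every pair is observed $\lfloor T/N\rfloor$ times, and the rest of the budget goes to a uniformly random set of distinct pairs.

\smallskip\noindent
{\bf Adaptive Sampling.} Each pair may be chosen, possibly at random, in the light of all earlier outcomes.

\subsection{An exponential moment bound}

For $v\ne w$, let $A_{vw}=A_{wv}$ count the positive observations of $\{v,w\}$. Under random sampling these counts are dependent, but their exponential moments are at most those of independent Poisson variables.

\begin{lemma}\label{lem:mgf}
Under URS-1 and URS-2, for all real numbers $(c_{vw})_{v<w}$,
\[
\log\Ex\exp\Big(\sum_{v<w}c_{vw}(A_{vw}-\Ex A_{vw})\Big)\le\sum_{v<w}\Ex[A_{vw}]\,(e^{c_{vw}}-1-c_{vw}).
\]
The same holds if $A_{vw}$ counts the negative observations, or all the observations, of $\{v,w\}$.
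\end{lemma}

\begin{proof}
Let $p_{vw}$ be the probability that an observation of $\{v,w\}$ is counted. Put $z_{vw}=1+p_{vw}(e^{c_{vw}}-1)>0$, and let $\bar z$ be the average of these $N$ numbers. Then $\Ex\exp(\sum c_{vw}A_{vw})$ is the expected product of $z$ over the $T$ sampled pairs. Under URS-1 it equals $\bar z^T$. Under URS-2 it is at most $\bar z^T$, by Maclaurin's inequality: the average product over the sets of $r\le N$ distinct pairs is at most $\bar z^r$. Finally, $\log\bar z^T\le T(\bar z-1)=\sum\Ex[A_{vw}](e^{c_{vw}}-1)$.
\end{proof}

Let $Y$ be the sum of the $A_{vw}$ over a fixed set of pairs, with $\Ex Y\le\nu$. Since $e^c-1-c\le c^2$ for $|c|\le1$, taking $c=\pm t/(2\nu)$ gives
\begin{equation}\label{eq:tail}
\Pb\{|Y-\Ex Y|\ge t\}\le2e^{-t^2/(4\nu)},\qquad 0\le t\le2\nu.
\end{equation}

\section{Lower Bounds}

The two theorems of this section are proved in Appendix~\ref{app:lower}.

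\subsection{Non-adaptive Random Sampling}

\begin{theorem}\label{thm:random}
Let $\tau=2(\alpha_1+\alpha_2)T/n$. Under URS-1 and URS-2, every algorithm $\pi$ satisfies, for all $n,T,p,q$,
\begin{equation}\label{eq:l1}
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}{e}\exp\big(-\kappa_-(\tau+\sqrt\tau)\big).
\end{equation}
If $n$ exceeds a constant depending only on $\alpha_1$, then also
\begin{equation}\label{eq:l2}
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}{4}\exp(-\kappa_-\tau).
\end{equation}
If $\pi$ is asymptotically accurate, then \eqref{eq:c1} holds.
\end{theorem}

The non-asymptotic bound of YP is $\frac{\alpha_1}4e^{-\kappa_1}$, where $\kappa_1\ge\kappa_-\tau+\sqrt{8\tau}\log\min\{\frac pq,\frac{1-q}{1-p}\}$. It follows from \eqref{eq:l1}, because $KL(p,q)\le\log\frac pq$ and $KL(q,p)\le\log\frac{1-q}{1-p}$. Their asymptotic bound is \eqref{eq:l2} up to a factor $1-o(1)$.

\subsection{Adaptive Sampling}

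\begin{theorem}\label{thm:adaptive}
Let $\beta=\min\{1/2,1-\alpha_K\}$. Every adaptive algorithm $\pi$ satisfies, for all $n,T,p,q$,
\[
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}4\exp\Big(-\frac{2T\kappa_+}{\beta n}\Big)
\quad\text{and}\quad
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}2\Big(1-\frac{2T(p-q)}{\beta n}\Big).
\]
If $\pi$ is asymptotically accurate, then \eqref{eq:c2} holds, and $\Ex[\varepsilon^\pi]\ge\exp(-\frac{8T\kappa_+}{\beta n})$ for large $n$.
\end{theorem}

YP obtain the last bound under an extra assumption on how fast $\Ex[\varepsilon^\pi]$ decays.

\section{Algorithms}

We now describe the algorithms of YP and state their guarantees. The proofs are in Appendices~\ref{app:sp} and~\ref{app:asp}.

\subsection{Non-Adaptive Sampling}

Let $D_v=\sum_{w\ne v}A_{vw}$ be the degree of $v$, and let $\bar D$ be the average degree. The diagonal of $A$ is zero unless $\bar D>n^2$, in which case we fill it with the largest off-diagonal entry.\footnote{The exception requires $T>n^3/2$. YP compute as if $\Ex[A]$ had rank $K$, that is, as if the diagonal had the intra-cluster mean. For such large budgets the difference matters: if $p-q<p/n$, Step 3 applied to the noiseless matrix with zero diagonal moves every node out of its cluster. We also correct two misprints in their pseudo-code, in the sign test of Step 2 and in the range of the sum in Step 3. The latter is corrected in \citet{yp14b}.} SP proceeds as follows.

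\smallskip\noindent
{\bf 1. Trimming.} Let $\Gamma=\{v:D_v\le5K\bar D\}$. A subscript $\Gamma$ denotes the restriction of a matrix to $\Gamma\times\Gamma$.

\smallskip\noindent
{\bf 2. Spectral decomposition.} If $K=2$, take orthonormal eigenvectors $x_1,x_2$ for the two largest eigenvalues of $A_\Gamma$, with signs such that $(\sum_vx_1(v))(\sum_vx_2(v))\le0$. Subtract from $x_1+x_2$ its average coordinate to get $\hat x$, and split $\Gamma$ into $S_1,S_2$ by the sign of $\hat x$.

If $K\ge3$, let $\hat A$ be the rank-$K$ truncation of the singular value decomposition of $A_\Gamma$, with columns $\hat A_v$. For each integer $1\le i\le\log n$, form the balls $Q_v=\{w\in\Gamma:\|\hat A_w-\hat A_v\|^2\le i\bar D/(100n)\}$ and build a partition. For $k=1,\dots,K$, pick the ball with the most unassigned nodes, assign these to class $k$, and let the center $\xi_k$ be the mean of their columns (zero if there are none). Then assign each leftover node to the nearest center. The cost is $\sum_{v\in\Gamma}\|\hat A_v-\xi_{k(v)}\|^2$, where $k(v)$ is the class of $v$. Keep the partition $(S_k)$ of least cost.

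\smallskip\noindent
{\bf 3. Improvement.} Repeat $\lfloor\log n\rfloor$ times: simultaneously move every $v\in V$ to a class $k$ that maximizes the score $|S_k|^{-1}\sum_{w\in S_k}A_{vw}$.

\begin{theorem}\label{thm:spec}
Suppose that $\frac{(p-q)^2}{p}\frac Tn\to\infty$. Under URS-1 and URS-2, the fraction of nodes not correctly classified by Step 2 tends to $0$ in probability.
\end{theorem}

The display in Theorem 4 of YP has ``$=0$'' in place of convergence to $0$; the latter is what their text claims and their proof gives.

\begin{theorem}\label{thm:sp}
Suppose that $\frac{(p-q)^2}{p}\frac Tn\to\infty$. Under URS-1 and URS-2, with high probability,
\[
\varepsilon^{SP}\le\exp\Big(-\frac{(p-q)^2}{20p}\frac{\alpha_1T}{n}\Big).
\]
\end{theorem}

YP assume in addition that $\frac{(p-q)^2}{20p}\frac{\alpha_1T}n\ge\log(pT/n)$.

\subsection{Adaptive Sampling}

ASP has two phases.

\smallskip\noindent
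{\bf 1. Reference kernels.} Choose a random set $S$ of $\lfloor n/(5\log n)\rfloor$ nodes, make $\lfloor T/5\rfloor$ random observations inside $S$, and run SP on $S$. Its classes $S_1,\dots,S_K$ are the kernels. Let $\hat p$ and $\hat q$ be the empirical frequencies of positive outcomes within and between kernels.

\smallskip\noindent
{\bf 2. Remaining nodes.} A test of a node $v$ makes $h=\lfloor2T/(3Kn)\rfloor$ new observations between $v$ and each kernel $S_k$, and records the number $Y_k$ of positive ones. If some $Y_k$ exceeds all the others by at least $\gamma=(\hat p-\hat q)T/(2Kn)$, then $v$ is assigned to class $k$. Unassigned nodes are tested in turn until none is left or the budget runs out. Any remaining nodes are assigned at random.

\begin{theorem}\label{thm:asp}
There is a constant $C_0=C_0(K,\alpha_1)$ such that, if $\frac{(p-q)^2}{p+q}\frac Tn\ge C_0$ and $\kappa_+\frac Tn\to\infty$, then with high probability,
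\[
\varepsilon^{ASP}\le\exp\Big(-\frac{T}{3Kn}\big(KL(p,q)+KL(q,p)\big)\Big).
\]
\end{theorem}

YP write the first hypothesis as $\Omega(1)$, and their proof needs the constant to be large. This is unavoidable. For $p=1/2$, $q=1/n$ and $T=n/10$, both hypotheses hold with a small constant, yet at least four fifths of the nodes are never observed. The same remark applies to \eqref{eq:c2}.

\begin{corollary}\label{cor:iff}
Under URS-1 and URS-2, an asymptotically accurate algorithm exists if and only if \eqref{eq:c1} holds. Under adaptive sampling, \eqref{eq:c2} is necessary, and it is sufficient when $\min\{p,1-q\}T/n\ge8C_0$.
\end{corollary}

When $p+q\le1$ the algorithms are SP and ASP. Otherwise we use variants that count negative outcomes and are given $p$ and $q$.

\section{Conclusion}

We have proved the limits of YP, and the guarantees for their algorithms, without appeal to any theorem on random matrices. The norm bound uses only Lemma~\ref{lem:mgf}, so it applies to any random multigraph whose edge counts satisfy that inequality, and in particular to graphs with independent edges.

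\begin{thebibliography}{99}\small
\bibitem[Ariu et~al.(2023)]{apy23} K.~Ariu, A.~Proutiere, and S.-Y. Yun. Revisiting instance-optimal cluster recovery in the labeled stochastic block model. arXiv:2306.12968, 2023.
\bibitem[Chin et~al.(2015)]{crv15} P.~Chin, A.~Rao, and V.~Vu. Stochastic block model and community detection in sparse graphs: a spectral algorithm with optimal rate of recovery. In \emph{COLT}, 2015.
\bibitem[Coja-Oghlan(2010)]{co10} A.~Coja-Oghlan. Graph partitioning via adaptive spectral techniques. \emph{Combin. Probab. Comput.}, 19(2):227--284, 2010.
\bibitem[Feige and Ofek(2005)]{fo05} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms}, 27(2):251--275, 2005.
\bibitem[Friedman et~al.(1989)]{fks89} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue of random regular graphs. In \emph{STOC}, 1989.
\bibitem[Gao and Zhang(2022)]{gz22} C.~Gao and A.~Y. Zhang. Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.}, 50(2), 2022.
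\bibitem[Kaufmann et~al.(2016)]{kcg16} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[Khajavi and Kuh(2016)]{kk16} N.~Tafaghodi Khajavi and A.~Kuh. The quality of the covariance selection through detection problem and AUC bounds. arXiv:1605.05776, 2016.
\bibitem[Le et~al.(2017)]{llv17} C.~M. Le, E.~Levina, and R.~Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 51(3), 2017.
\bibitem[Lei and Rinaldo(2015)]{lr15} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 43(1), 2015.
\bibitem[Liu et~al.(2026)]{lwy26} B.~Liu, J.~Wang, and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
\bibitem[Lu and Zhou(2016)]{lz16} Y.~Lu and H.~H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
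\bibitem[Lucca and Pesenti(2026)]{lp26} K.~Lucca and L.~Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308, 2026.
\bibitem[Tsybakov(2009)]{ts09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Yun and Proutiere(2014a)]{yp14a} S.-Y. Yun and A.~Proutiere. Community detection via random and adaptive sampling. In \emph{COLT}, 2014. arXiv:1402.3072.
\bibitem[Yun and Proutiere(2014b)]{yp14b} S.-Y. Yun and A.~Proutiere. Accurate community detection in the stochastic block model via spectral algorithms. arXiv:1412.7335, 2014.
\bibitem[Yun and Proutiere(2016)]{yp16} S.-Y. Yun and A.~Proutiere. Optimal cluster recovery in the labeled stochastic block model. In \emph{NIPS}, 2016.
\bibitem[Yun and Proutiere(2019)]{yp19} S.-Y. Yun and A.~Proutiere. Optimal sampling and clustering in the stochastic block model. In \emph{NeurIPS}, 2019.
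\bibitem[Zhang and Zhou(2016)]{zz16} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.}, 44(5), 2016.
\end{thebibliography}

\appendix

\section{Lower Bounds}\label{app:lower}

We may assume that $\pi$ begins by renaming the nodes uniformly at random, as this does not change its average error. Then, whatever the partition, each node of the $k$-th cluster is misclassified with the same probability $\epsilon_k$ (ties between best matchings are broken uniformly), and $\Ex[\varepsilon^\pi]=\sum_k\alpha_k\epsilon_k$.

Fix a partition $\Phi$ and nodes $u\in V_i$, $v\in V_j$ with $i\ne j$. Let $\Psi$ be $\Phi$ with $u$ and $v$ exchanged, and let $\TV$ be the total variation distance between the laws $\Pb_\Phi$ and $\Pb_\Psi$ of the run of $\pi$. We claim that
\begin{equation}\label{eq:swap}
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}2(1-\TV).
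\end{equation}
Indeed, say $\epsilon_i\le\epsilon_j$. Take $w\in V_i\setminus\{u\}$, and let $\mathcal B$ be the event that $\pi$ puts $u$ and $w$ in the same class. One of $u,w$ is misclassified if $\mathcal B$ fails under $\Phi$ or holds under $\Psi$. Hence
\[
1-\TV\le\Pb_\Phi(\mathcal B^c)+\Pb_\Psi(\mathcal B)\le2\epsilon_i+(\epsilon_i+\epsilon_j)\le2(\epsilon_i+\epsilon_j)\le2\Ex[\varepsilon^\pi]/\alpha_1.
\]

\subsection{Proof of Theorem~\ref{thm:random}}

We use the following lemma, proved in the next subsection.

\begin{lemma}\label{lem:amgm}
If $Z_1,\dots,Z_L$ are bounded and exchangeable, with $L\ge2$, then
\[
\Ex e^{\min(Z_1,Z_2)}\ge\frac2e\exp\Big(\Ex Z_1-\frac{\Ex\max_iZ_i-\Ex Z_1}{L-1}\Big).
\]
If $Z_1,Z_2$ are bounded and i.i.d., then $\Ex e^{\min(Z_1,Z_2)}\ge\frac2e\exp(\Ex Z_1)$.
\end{lemma}

Exchange $u\in V_1$ and $v\in V_2$. This changes $p$ to $q$ on a set $F_1$ of $f=(\alpha_1+\alpha_2)n-2$ pairs, changes $q$ to $p$ on a disjoint set $F_2$ of $f$ pairs, and changes nothing else. Let $m_1,m_2$ be the numbers of observations in $F_1,F_2$, and let $m=\max(m_1,m_2)$. Each $m_i$ has mean $\mu=Tf/N$, and $\mu(1+1/n)\le\tau$ because $\alpha_1+\alpha_2\le1$.

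Condition on the sampled pairs, whose law is the same under $\Phi$ and $\Psi$. Extra observations can only increase the total variation distance, so give both sets $m$ observations. With $P=\mathrm{Ber}(p)^{\otimes m}$ and $Q=\mathrm{Ber}(q)^{\otimes m}$, the conditional value of $1-\TV$ is then at least
\[
\sum_{x,y}\min\{P(x)Q(y),Q(x)P(y)\}\ge\Ex e^{\min(Z_1,Z_2)}\ge\frac2e\,e^{-mKL(q,p)},
\]
where $Z_1,Z_2$ are independent copies of $\log(P/Q)$ under $Q$. (If $KL(q,p)=\infty$ the bound is trivial, with $0\cdot\infty=0$.) The sum is symmetric in $P$ and $Q$, so \eqref{eq:swap} gives
\begin{equation}\label{eq:master}
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}e\,\Ex e^{-\kappa_-m}.
\end{equation}

Each $m_i$ is binomial or a shifted hypergeometric, so its variance is at most $\mu$. Thus $\Ex m=\mu+\frac12\Ex|m_1-m_2|\le\mu+\sqrt\mu$, and Jensen's inequality gives \eqref{eq:l1}.

From now on $n$ is large. If $\mu\le18\log n$, then $T=O(n\log n)$ and
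\[
\Ex e^{-\kappa_-m}\ge\Pb\{m=0\}\ge\Big(1-\frac{2f}{N-T}\Big)^T\ge e^{-3\mu}.
\]
So accuracy forces $T/n\to\infty$, and \eqref{eq:l2} holds when $\mu\le18\log n$ and $\kappa_-\ge3$.

Otherwise, extend $F_1,F_2$ to $L=\lfloor n/2\rfloor$ disjoint sets of $f$ pairs. Their observation counts $m_1,\dots,m_L$ are exchangeable. Lemma~\ref{lem:mgf} gives $\Ex e^{\theta(\mu-m_i)}\le e^{\mu\theta^2/2}$ for $\theta>0$, so
\[
\Ex\max_i(\mu-m_i)\le\inf_{\theta>0}\Big(\frac{\log L}\theta+\frac{\mu\theta}2\Big)\le\sqrt{2\mu\log n}.
\]
Since $L-1\ge n/3$, Lemma~\ref{lem:amgm} with $Z_i=-\kappa_-m_i$ yields
\[
\Ex e^{-\kappa_-m}\ge\frac2e\exp\Big(-\kappa_-\mu-\frac{\kappa_-\sqrt{18\mu\log n}}n\Big).
\]
The last fraction is at most $\kappa_-\mu/n$ if $\mu>18\log n$. If not, then $\kappa_-<3$ and it is at most $54\log(n)/n$. In both cases \eqref{eq:master} gives $\Ex[\varepsilon^\pi]\ge(2e^{-2}-o(1))\alpha_1e^{-\kappa_-\tau}$. As $2e^{-2}>1/4$, this proves \eqref{eq:l2}, and with it the second condition in \eqref{eq:c1}.\qed

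\subsection{Proof of Lemma~\ref{lem:amgm}}

Sort the variables as $Z_{(0)}\ge\dots\ge Z_{(L-1)}$. By the AM--GM inequality and $(L-1)!\ge(L/e)^{L-1}$,
\[
\binom L2^{-1}\sum_{i<j}e^{\min(Z_i,Z_j)}=\frac2L\cdot\frac1{L-1}\sum_{j=1}^{L-1}je^{Z_{(j)}}\ge\frac2e\exp\Big(\frac{\sum_iZ_i-\max_iZ_i}{L-1}\Big).
\]
Take expectations and apply Jensen's inequality. In the i.i.d.\ case, let $L\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Let $\nu_k$ be the expected number of observations involving a given node of $V_k$, so that $\sum_k\alpha_k\nu_k\le2T/n$. Let $\nu_i\le\nu_j$ be the two smallest of these numbers. Since $1-\alpha_i\ge\beta$ and $\beta\le1/2$,
\[
2T/n\ge\alpha_i\nu_i+(1-\alpha_i)\nu_j\ge\beta(\nu_i+\nu_j).
\]
Exchange $u\in V_i$ and $v\in V_j$. Only observations involving $u$ or $v$ are affected, and under $\Phi$ their expected number is at most $\nu=2T/(\beta n)$.

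By the chain rule, $KL(\Pb_\Phi,\Pb_\Psi)\le\kappa_+\nu$. The Bretagnolle--Huber inequality $1-\TV\ge\frac12\exp(-KL(\Pb_\Phi,\Pb_\Psi))$ \citep[Lemma 2.6]{ts09} and \eqref{eq:swap} give the first bound. Next, couple the two runs by using the same internal randomness and generating the outcomes from the same uniform variables. As long as the runs agree, each affected observation separates them with probability $p-q$. So $\TV\le(p-q)\nu$, which gives the second bound.

If $\pi$ is accurate, the two bounds force $\kappa_+T/n\to\infty$ and $(p-q)T/n\ge\beta/2-o(1)$. Since $p-q\le\min\{p,1-q\}$, we get \eqref{eq:c2}. Also $\alpha_1/4\ge e^{-3\kappa_+\nu}$ for large $n$, which gives the last claim.\qed

\medskip\noindent
{\bf Remark.} The auxiliary Theorem 1 of YP also follows from \eqref{eq:swap}. There each pair shows one label, of law $p(\cdot)$ inside clusters and $q(\cdot)$ across, and their sparsity assumption makes $H=\sum_\ell(\sqrt{p(\ell)}-\sqrt{q(\ell)})^2$ tend to $0$. Le Cam's inequality $1-\TV\ge\frac12(\int\sqrt{d\Pb_\Phi d\Pb_\Psi})^2$ \citep[Lemma 2.3]{ts09} gives, once $H\le1$,
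\[
\Ex[\varepsilon^\pi]\ge\frac{\alpha_1}4\Big(1-\frac H2\Big)^{4f}\ge\frac{\alpha_1}4e^{-4fH}\ge\frac{\alpha_1}4\exp\Big(-4(\alpha_1+\alpha_2)n\sum_\ell\frac{(p(\ell)-q(\ell))^2}{p(\ell)+q(\ell)}\Big).
\]

\section{Spectral Partition}\label{app:sp}

In this appendix the $\alpha_k$ may vary with $n$, provided that they stay bounded away from $0$. Put
\[
d=\frac{2Tp}{n-1},\qquad\Delta=\frac{2T(p-q)}{n-1},\qquad s=\frac{\Delta^2}d\ge\frac{2(p-q)^2}p\frac Tn.
\]
By assumption $d\ge\Delta\ge s\to\infty$, and $\sqrt d=o(\Delta)$. Let $M$ be the matrix with entries $d/n$ inside clusters, diagonal included, and $a=(d-\Delta)/n$ across clusters. It has rank $K$ and agrees with $\Ex[A]$ off the diagonal. Let $X=A-M$, and let $X^\circ$ be $X$ with its diagonal set to zero.

\subsection{Proof of Theorem~\ref{thm:spec}}

The key estimate is the following lemma, proved in Appendix~\ref{app:norm}.

\begin{lemma}\label{lem:norm}
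For every $c>0$ there is $C$ such that, with probability $1-O(\log(n)/n)$, every set $\Gamma$ of nodes of degree at most $cd$ satisfies $\|X^\circ_\Gamma\|\le C\sqrt d$.
\end{lemma}

\noindent{\bf Trimming.} We have $(1/K-1/n)d\le\Ex\bar D\le d$. By \eqref{eq:tail}, applied to the set of all pairs, $d/(2K)\le\bar D\le2d$ with high probability. Then $\Gamma$ contains every node of degree at most $2d$, and none of degree above $10Kd$. Also $\Pb\{D_v>2d\}\le2e^{-d/4}$ by \eqref{eq:tail}, so by Markov's inequality, with high probability at most $n/d$ nodes have degree above $2d$.

Consider the diagonal. If $\bar D\le n^2$, then $d\le2Kn^2$ and $|X_{vv}|=d/n=O(\sqrt d)$. Otherwise $d\ge n^2/2$. For such $d$, \eqref{eq:tail} shows that all off-diagonal entries are within $\sqrt d$ of their means with probability at least $1-n^2e^{-n/4}$, and then $|X_{vv}|\le\sqrt d$. Together with Lemma~\ref{lem:norm}, this shows that with high probability
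\begin{equation}\label{eq:good}
\bar D=\Theta(d),\quad\{v:D_v\le2d\}\subset\Gamma,\quad|V\setminus\Gamma|\le\frac nd,\quad\|X_\Gamma\|=O(\sqrt d).
\end{equation}
We now show that \eqref{eq:good} implies that Step 2 makes $o(n)$ errors.

\medskip\noindent{\bf Two clusters.} Let $U$ be the space of vectors on $\Gamma$ that are constant on each cluster. The matrix $M_\Gamma$ maps into $U$. It is the sum of a positive semidefinite constant matrix and of two diagonal blocks with entries $\Delta/n$, so its second eigenvalue is $\Omega(\Delta)$. By Weyl's inequality, the two largest eigenvalues $\lambda_1,\lambda_2$ of $A_\Gamma$ are $\Omega(\Delta)$. Hence $x_i=(M_\Gamma x_i+X_\Gamma x_i)/\lambda_i$ is within $o(1)$ of $U$, and so is $\hat x$.

By the choice of signs, the component of $x_1+x_2$ along the constant vector has length at most $1$, so $\|\hat x\|^2\ge2-1$. The projection of $\hat x$ on $U$ therefore has sum zero and norm at least $1-o(1)$. Its two values have opposite signs and modulus $\Omega(n^{-1/2})$. Since $\hat x$ is within $o(1)$ of this projection, their signs differ at $o(n)$ nodes.

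\medskip\noindent{\bf More clusters.} As $\hat A$ is a best rank-$K$ approximation in operator norm, $\|\hat A-A_\Gamma\|\le\|X_\Gamma\|$. Write $M_v$ for the columns of $M_\Gamma$. Since $\hat A-M_\Gamma$ has rank at most $2K$,
\begin{equation}\label{eq:frob}
\sum_{v\in\Gamma}\|\hat A_v-M_v\|^2\le2K\|\hat A-M_\Gamma\|^2\le8K\|X_\Gamma\|^2=O(d).
\end{equation}
The columns $M_v$ take $K$ values, one per cluster, at mutual distance at least $R=\Delta\sqrt{\alpha_1/n}$.

We first exhibit a partition of cost $o(\Delta^2)$. Take $i=\lfloor\min\{\sqrt s,\log n\}\rfloor$. The radius $\rho$ of the balls then satisfies $d/\rho^2=o(n)$ and $\rho=o(R)$. Let $G_k=\{v\in V_k\cap\Gamma:\|\hat A_v-M_v\|\le\rho/2\}$. By \eqref{eq:frob}, these sets cover all but $o(n)$ nodes. A ball $Q_v$ meets at most one of them, and it contains $G_k$ if $v\in G_k$.

By induction, each greedy step takes all but $o(n)$ nodes of a previously untouched $G_k$. Indeed, some $G_l$ is still untouched, so the step takes $\Omega(n)$ nodes. Only $o(n)$ unassigned nodes lie outside the untouched sets, so it meets an untouched $G_k$. By maximality it takes at least $|G_k|$ nodes, of which only $o(n)$ lie outside $G_k$.

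Hence each of the $K$ values of $M_v$ has a center within $3\rho$. A node taken by a greedy step is within $2\rho$ of its center, and a leftover node $v$ is within $\|\hat A_v-M_v\|+3\rho$ of its center. The cost is thus $O(d+n\rho^2)=o(\Delta^2)$.

The partition kept by the algorithm costs no more, so by \eqref{eq:frob} it satisfies $\sum_v\|M_v-\xi_{k(v)}\|^2=o(nR^2)$. So $\|M_v-\xi_{k(v)}\|<R/2$ for all but $o(n)$ nodes, and in particular for some node of every cluster. The $K$ disjoint open balls of radius $R/2$ around the values of $M_v$ therefore contain exactly one center each. Under this matching, all these nodes are correctly classified.\qed

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

{\bf Rounding.} Let $\mathcal Z=\{x\in\mathbb Z^V:\|x\|^2\le9n\}$. Take an eigenvector $y$ of $X^\circ_\Gamma$ of length $3\sqrt n$, for an eigenvalue of largest modulus. Rounding its coordinates towards zero gives $x\in\mathcal Z$, supported in $\Gamma$, with $\|x-y\|\le\sqrt n$. The component of $x$ along $y$ has length at least $2\sqrt n$, and the orthogonal component has length at most $\sqrt n$. Hence $|x^\top X^\circ x|\ge3n\|X^\circ_\Gamma\|$. It suffices to show that, for all $x\in\mathcal Z$ supported in $\Gamma$,
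\[
\Big|\sum_{v<w}X_{vw}x_vx_w\Big|=O(n\sqrt d).
\]

\noindent{\bf Unbalanced pairs.} Call a pair \emph{balanced} for $x$ if $|x_v|\le\sqrt d\,|x_w|$ and $|x_w|\le\sqrt d\,|x_v|$. If $|x_v|>\sqrt d\,|x_w|$, then $|x_vx_w|\le x_v^2/\sqrt d$. So the unbalanced pairs contribute at most
\[
\sum_{v\in\Gamma}\frac{x_v^2}{\sqrt d}\sum_{w\ne v}|X_{vw}|\le\sum_{v\in\Gamma}\frac{x_v^2}{\sqrt d}(D_v+d)\le9(c+1)n\sqrt d.
\]

\noindent{\bf Balanced pairs at one scale.} For $z\in\mathcal Z$ and $b\in\{1,2,4,\dots\}$ with $b\le3\sqrt n$, let $W_b(z)$ be the sum of $X_{vw}z_vz_w$ over the pairs that are balanced for $z$ and satisfy
\[
b\le\min(|z_v|,|z_w|)<2b.
\]
Suppose that $z$ has $t\ge1$ nonzero coordinates. On these pairs, the weights $g_{vw}=z_vz_w/(4b^2\sqrt d)$ satisfy
\[
|g_{vw}|\le1,\qquad\sum g_{vw}^2\le\frac{t\,(2b)^2\|z\|^2}{16b^4d}\le\frac{9nt}{4b^2d}.
\]
For $|g|\le1$ and $\theta\ge0$, the power series gives $e^{\theta g}-1-\theta g\le g^2e^\theta$. Take $\theta=\log(4b^2)>1$. Since $\Ex A_{vw}\le d/n$, Lemma~\ref{lem:mgf} yields
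\begin{equation}\label{eq:scale}
\Ex\exp\Big(\pm\frac{\theta\,W_b(z)}{4b^2\sqrt d}\Big)\le\exp\Big(\frac dn\cdot4b^2\cdot\frac{9nt}{4b^2d}\Big)=e^{9t}.
\end{equation}

Such a vector $z$ is determined by its signed support, which is a $t$-subset of a set of size $2n$, and by the partial sums of its nonzero $|z_v|$, which form a $t$-subset of $\{1,\dots,9n\}$. So there are at most $\binom{9n}t^2\le e^{2t\ell_t}$ of them, where $\ell_t=\log(25n/t)>3$. By \eqref{eq:scale} and Markov's inequality, the bound
\begin{equation}\label{eq:W}
|W_b(z)|\le4b^2\sqrt d\cdot\frac{6t\ell_t}\theta
\end{equation}
fails with probability at most $2e^{9t-6t\ell_t}\le2e^{-3t\ell_t}$. We have $\sum_{t=1}^ne^{-t\ell_t}\le\sum_t(t/n)25^{-t}=O(1/n)$, and there are $O(\log n)$ scales. So with probability $1-O(\log(n)/n)$, \eqref{eq:W} holds for all $b$ and $z$.

\medskip\noindent{\bf Summing over scales.} The balanced pairs contribute $\sum_bW_b(x)$. The value of $W_b(x)$ does not change when the coordinates of modulus less than $b$ are set to zero. We may therefore use \eqref{eq:W} with $t=t_b=|\{v:|x_v|\ge b\}|$; if $t_b=0$ then $W_b(x)=0$. From $\log r\le r$ we get
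\[
t\ell_t=t\log b^4+t\log\frac{25n}{tb^4}\le\theta\Big(2t+\frac{25n}{b^4}\Big).
\]
Since $\sum_bb^2t_b=\sum_v\sum_{b\le|x_v|}b^2\le\frac43\|x\|^2\le12n$, we conclude that
\[
\sum_b|W_b(x)|\le24\sqrt d\sum_b\Big(2b^2t_b+\frac{25n}{b^2}\Big)=O(n\sqrt d).
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:sp}}

Let $B$ be the set of nodes $v$ for which at least one of the following holds:
\begin{itemize}
\item[(B1)] $|\sum_{w\in V_k}X^\circ_{vw}|>\alpha_k\Delta/3$ for some $k$;
\item[(B2)] $v$, or some $w$ with $A_{vw}>0$, has degree above $2d$.
\end{itemize}

\noindent{\bf The size of $B$.} By \eqref{eq:tail} with $\nu=\alpha_kd$, a node satisfies (B1) with probability at most $2Ke^{-\alpha_1s/36}$. The number of nodes satisfying (B2) is at most
\[
\sum_{w:D_w>2d}(1+D_w)\le(1+2d)\sum_we^{(D_w-2d)/2}.
\]
Lemma~\ref{lem:mgf} gives $\Ex e^{D_w/2}\le e^{(\sqrt e-1)d}\le e^{2d/3}$, so this number has mean at most $n(1+2d)e^{-d/3}$. As $d\ge s$, we get $\Ex|B|=O(ne^{-\alpha_1s/36})$. By Markov's inequality, with high probability,
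\begin{equation}\label{eq:B}
2|B|\le ne^{-\alpha_1s/40}\le n\exp\Big(-\frac{(p-q)^2}{20p}\frac{\alpha_1T}n\Big).
\end{equation}
It remains to show that, under \eqref{eq:good} and \eqref{eq:B}, SP makes at most $2|B|$ errors.

\medskip\noindent{\bf One round.} Number the classes according to the matching found in Theorem~\ref{thm:spec}. Suppose that the current classes have $m=\sum_k|V_k\setminus S_k|\le\delta n$ errors, where $\delta>0$ is a small constant. Let $h_k=1_{S_k}-1_{V_k}$, so that $\sum_k\|h_k\|^2\le2m$. A node $v\in V_j\setminus B$ lies in $\Gamma$, and
\[
\sum_{w\in S_k}A_{vw}=a|S_k|+\frac\Delta n|S_k\cap V_j|+\sum_{w\in V_k}X_{vw}+\sum_{w\notin\Gamma}X_{vw}h_k(w)+(X_\Gamma h_k)_v,
\]
where $h_k$ is restricted to $\Gamma$ in the last term. The third term is at most $\alpha_k\Delta/3+O(\sqrt d)$ in modulus, because (B1) fails and $|X_{vv}|\le\|X_\Gamma\|$. The fourth is at most $(d/n)|V\setminus\Gamma|\le1$, because (B2) fails and so $A_{vw}=0$ for $w\notin\Gamma$.

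If moreover $|(X_\Gamma h_k)_v|\le\alpha_1\Delta/7$ for all $k$, then the score of class $k$ equals
\[
a+\frac\Delta n\big(1_{k=j}+\eta_k\big),\qquad|\eta_k|\le\frac13+\frac17+O(\delta)+o(1)<\frac12,
\]
and $v$ moves to the correct class. So, for large $n$, the number $m'$ of errors after the round satisfies
\[
m'\le|B|+\frac{49}{\alpha_1^2\Delta^2}\sum_k\|X_\Gamma h_k\|^2\le|B|+O(m/s)\le|B|+\frac m3.
\]

\noindent{\bf Iteration.} Both $|B|$ and the initial number of errors are $o(n)$, so the condition $m\le\delta n$ persists. After $\lfloor\log n\rfloor$ rounds, the number of errors is at most $\frac32|B|+n3^{-\lfloor\log n\rfloor}=\frac32|B|+o(1)$. Being an integer, it is at most $2|B|$.\qed

\section{Adaptive Spectral Partition}\label{app:asp}

\subsection{Proof of Theorem~\ref{thm:asp}}

Take $C_0=\max\{50/\alpha_1,8000K^2\}$. The hypothesis gives $T/n\ge\frac{(p-q)^2}p\frac Tn\ge C_0$.

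\medskip\noindent{\bf Kernels.} With high probability, the cluster proportions in $S$ are $\alpha_k+o(1)$. The budget per node of $S$ is $(1+o(1))(T/n)\log n$. By Theorem~\ref{thm:sp}, applied conditionally on $S$, the fraction of errors in $S$ is with high probability at most $n^{-\alpha_1C_0/40}<1/n$. So the kernels contain no error. Then $\hat p$ and $\hat q$ coincide with the frequencies computed from the true partition of $S$. With high probability each of these is based on $\Theta(T)$ observations, and so, given the sampled pairs, is unbiased with variance $O(p/T)=O((p-q)^2/n)$. Hence with high probability
\[
0.45\,g\le\gamma\le0.55\,g,\qquad\text{where }g=\frac{(p-q)T}{Kn}.
\]
We condition on a first phase with these properties.

\medskip\noindent{\bf The budget suffices.} In a test of $v\in V_k$, for $l\ne k$, the difference $Y_k-Y_l$ has mean $h(p-q)\ge0.6g$ and variance at most $2pT/(Kn)$. By Chebyshev's inequality and a union bound over $l$, the test leaves $v$ unassigned with probability at most $800K^2/C_0\le1/10$. The number of tests needed is thus a sum of at most $n$ independent geometric variables, with total mean at most $10n/9$ and variance $O(n)$. The remaining budget pays for $\lfloor6n/5\rfloor$ tests, so with high probability every node is assigned by a test.

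\medskip\noindent{\bf Wrong assignments.} If $q=0$ or $p=1$, then $Y_l\le Y_k$ and no test errs. Otherwise let $\Lambda=\frac{p(1-q)}{q(1-p)}$. Then
\[
\Ex\Lambda^{Y_l-Y_k}=\Big(\frac{1-q}{1-p}\Big)^h\Big(\frac{1-p}{1-q}\Big)^h=1,
\]
so $\Pb\{Y_l-Y_k\ge\gamma\}\le\Lambda^{-\gamma}\le e^{-0.45J}$, where $J=g\log\Lambda=\frac T{Kn}(\kappa_-+\kappa_+)\to\infty$. Each node is tested at most $10/9$ times on average, so the expected number of wrong assignments is $O(ne^{-0.45J})$. By Markov's inequality, with high probability there are at most $ne^{-J/3}$.\qed

\subsection{Proof of Corollary~\ref{cor:iff}}

Necessity is contained in Theorems~\ref{thm:random} and~\ref{thm:adaptive}. For sufficiency, suppose first that $p+q\le1$. We claim that
\[
\frac{(p-q)^2}p\ge\frac14\min\{1,\kappa_-\}\quad\text{and}\quad\frac{(p-q)^2}p\ge\frac14\min\{p,\kappa_+\}.
\]
We use $KL(x,y)\le\frac{(x-y)^2}{y(1-y)}$. For the first inequality, either $p>3/4$ and $p-q>1/2$, or $p(1-p)\ge p/4$. For the second, either $q\le p/2$, or both $p(1-p)$ and $q(1-q)$ are at least $p/4$. Theorems~\ref{thm:sp} and~\ref{thm:asp} now apply, and they give accuracy because the error is at most $1$.

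If $p+q>1$, let $A^0$ count the negative outcomes and put $d=2T(1-q)/(n-1)$. Run SP on $-A^0$, with degrees computed from $A^0$, with $d$ in place of $\bar D$, with the diagonal set to the intra-cluster mean, and with the rank-$K$ form of Step 2 even if $K=2$. Lemma~\ref{lem:mgf} applies to $A^0$, so \eqref{eq:good} holds as before. The mean entries of $-A^0$ are at most $d/n$ in modulus, and they are larger by $\Delta/n$ inside clusters than across. The analysis of the rank-$K$ step and of Step 3 uses nothing else, so Theorem~\ref{thm:sp} holds with $(p-q)^2/(1-q)$ in place of $(p-q)^2/p$. The proof of Theorem~\ref{thm:asp} allows the same replacement, since every outcome has variance at most $1-q$. We conclude by applying the two inequalities above to the pair $(1-q,1-p)$, which has the same difference and the same $\kappa_\pm$ as $(p,q)$.\qed

\end{document}
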